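# Look-Ahead in Cross-Sectional Band-Pass Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth generalized principal components are contemporaneous averages of a large panel, designed to do the work of a two-sided low-pass filter without future observations. Their weights, however, are estimated on the whole sample. This paper asks how much of the two-sided filter returns through the weights. We derive the limit of the estimator of Giannovelli, Lippi and Proietti (2023) when $n/T\to\gamma\in(0,1)$. We assume strong autoregressive factors, short-memory idiosyncratic components with symmetric innovations, finite moments, and a lag window that diverges at a rate $O(T^b)$, $b<1/2$. The idiosyncratic components turn out to act collectively as a two-sided Wiener filter with average gain $\gamma$.

If they are serially uncorrelated and the population eigenvalues are distinct, the estimated low-pass component is asymptotically a mixture of the intended cross-sectional filter and the truncated two-sided filter, with weights $1-\gamma$ and $\gamma$, plus Gaussian noise. The asymptotic mean square error of the intended filter is multiplied by $1-\gamma$ in the interior of the sample, and divided by $1-\gamma$ on the next observation. If the idiosyncratic components are instead AR(1) with a common coefficient close enough to one, every smooth component of fixed order exceeding the number of common shocks is asymptotically uncorrelated with the factors.

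## 1 Introduction

The medium-to-long-run component of economic growth is defined by a two-sided filter, so its current value depends on data that do not yet exist. Baxter and King (1999) truncate the filter, and Christiano and Fitzgerald (2003) forecast the missing data. Altissimo et al. (2010) proposed to average across series rather than across time, with weights that maximize the share of variance due to common low-frequency movements. Giannovelli, Lippi and Proietti (2023, henceforth GLP) derive these smooth generalized principal components from optimal linear prediction and use them to nowcast U.S. growth.

The theory in GLP takes the covariance matrices as known. Their application estimates the weights from $n=122$ series and $T=241$ months, in the metric of the sample covariance matrix. There is thus one free weight for every two observations, and the weights applied at date $t$ depend on the data that follow $t$. How much of the estimated component is then cross-sectional filtering, and how much is two-sided filtering?

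Several literatures suggest that $n/T$ matters. Forni et al. (2005) are wary of inverting a large estimated covariance matrix, and in practice keep only the diagonal of the idiosyncratic one. Projection on many regressors is the source of the many-instrument bias (Bekker, 1994). Onatski and Wang (2021) show that unit roots produce spurious ordinary principal components.

The closest results concern canonical correlations in proportional dimensions. Bao et al. (2019) find the limits of the eigenvalues. Bykhovskaya and Gorin (2023) find the angles between true and estimated variables, allowing serial correlation in the signal or in the noise, but not in both. On the technical side, Dereziński et al. (2020) approximate the expected projection on identically distributed random vectors, and Wagner et al. (2012) obtain fixed-point equations for vectors with different covariances. Our Lemma 1 is a time series version of their results, and equations (3) and (6) are frequency-domain counterparts of equations of that kind.

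An angle does not reveal which leads and lags an estimate uses, or what happens at the last observation, where a nowcast is made. We determine the limiting distribution of the estimated components at each date. Factors and idiosyncratic components may both be serially correlated, the latter with different spectra, and the preliminary dynamic principal component step is taken into account. To our knowledge no such theory was available.

There are three findings. First, the idiosyncratic components generate a two-sided filter, which can be estimated from the data and which determines the limits of the leading eigenvalues and components. Secondly, when they are serially uncorrelated, the weight of the two-sided filter in the estimate is exactly $\gamma=\lim n/T$. At $\gamma=1/2$ the same weights have four times the asymptotic mean square error on the next observation that they have in the middle of the sample. Thirdly, idiosyncratic persistence can displace genuine smooth factors from the leading components.

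Section 2 sets out the model and the estimator, and section 3 gives the general limits. Sections 4 and 5 treat serially uncorrelated and persistent idiosyncratic components. Section 6 concludes, and the proofs are in Appendix A.

## 2 The Dynamic Factor Model

We write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)d\theta$ and normalize spectral densities as $\sum_k\Gamma_ke^{-\imath k\theta}$. The $T\times T$ Toeplitz matrix with entries $\langle ge^{\imath(t-s)\theta}\rangle$ is $\mathcal T(g)$. The pass band is $B=[-\theta_c,\theta_c]$, with $0<\theta_c<\pi$. A superscript $+$ on a matrix denotes its Moore–Penrose inverse.

### 2.1 Specification

We observe, for $t=1,\dots,T$, the $n$-dimensional vector
$$x_t=\chi_t+\xi_t,\qquad \chi_t=\Lambda F_t,\qquad \xi_t=H(\eta_{1t},\dots,\eta_{nt})'.$$
The following assumption is maintained throughout.

**Assumption 1.**

a) $\Lambda$ and $H$ are deterministic, $\Lambda'\Lambda=nI_r$, and $\|H\|$ and $\|H^{-1}\|$ are bounded.

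b) The $r$ factors follow a fixed stable autoregression $\Phi(L)F_t=\Theta u_t$, where $\Theta$ is $r\times q$ of rank $q$, and $\mathrm{Var}(F_t)$ is nonsingular. The entries of the $u_t$ are i.i.d., with mean zero, variance one and all moments finite.

c) $\eta_{it}=\sum_{k\ge0}c_{ik}\varepsilon_{i,t-k}$, with $|c_{ik}|\le C\varrho^k$ for some $\varrho<1$. The $\varepsilon_{it}$ are i.i.d., symmetric and independent of the factors, with variance one and all moments finite.

d) The spectral densities $s_i$ of the $\eta_{it}$ are uniformly bounded away from zero. Their empirical distribution converges weakly to a law $\nu$ on $C[-\pi,\pi]$.

e) $n/T\to\gamma\in(0,1)$. The window parameter satisfies $M\to\infty$ and $M=O(T^b)$ for some $b<1/2$.

The spectral density $\Sigma(\theta)$ of $F_t$ has rank $q$ at every frequency. It is analytic and $\langle\Sigma\rangle$ is nonsingular, so $\langle1_B\Sigma\rangle$ and $\langle1_{B^c}\Sigma\rangle$ are positive definite. The population smooth components are $f_{jt}=p_j'F_t$, where
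$$\langle1_B\Sigma\rangle p_j=\mu_j\langle\Sigma\rangle p_j,\qquad 1>\mu_1\ge\dots\ge\mu_r>0,$$
normalized to be uncorrelated with unit variance. The eigenvalue $\mu_j$ is the share of the variance of $f_{jt}$ that lies in the band.

### 2.2 The estimator

Let $X$ and $F$ have rows $x_t'$ and $F_t'$. Let $\tilde\Gamma_k=T^{-1}\sum_tx_tx_{t-k}'$, summing over the available dates, and
$$\tilde\Sigma(\theta)=\sum_kw_k\tilde\Gamma_ke^{-\imath k\theta},\qquad w_k=\max\Big\{0,\,1-\frac{|k|}{M+1}\Big\}.$$
Let $\tilde\Sigma^\chi(\theta)$ retain the $q$ leading terms of the eigendecomposition of $\tilde\Sigma(\theta)$. Solve
$$\langle1_B\tilde\Sigma^\chi\rangle\tilde z_j=\tilde\mu_j\tilde\Gamma_0\tilde z_j,\qquad \tilde z_j'\tilde\Gamma_0\tilde z_j=1,\qquad \tilde\mu_1\ge\tilde\mu_2\ge\cdots.\tag{1}$$
The estimated smooth components and low-pass component are
$$\tilde f_j=X\tilde z_j,\qquad \tilde\phi_t=\tilde\Gamma_0\sum_{j\le r_\phi}\tilde\mu_j\tilde z_j\tilde z_j'x_t,\tag{2}$$
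where $r_\phi\le r$ is fixed. This is the procedure of GLP (section 5 and Proposition 3). We replace their Riemann sum over the band by the integral, scaled so that the eigenvalues are variance shares, and we take $q$ as known.

## 3 Smooth generalized principal components when $n$ is proportional to $T$

### 3.1 The filter generated by the idiosyncratic components

**Proposition 1.** *The equation*
$$S(\theta)=\gamma\int\frac{s(\theta)}{\langle s/(1+S)\rangle}\,\nu(ds)\tag{3}$$
*has a unique nonnegative continuous solution. The function $\lambda=S/(1+S)$ satisfies $\langle\lambda\rangle=\gamma$, and*
$$\sup_\theta\big|T^{-1}\mathrm{tr}\{\tilde\Gamma_0^{-1}\tilde\Sigma(\theta)\}-\lambda(\theta)\big|\to_P0.$$

*Proof.* See Appendix A.3.

The function $\lambda$ is the gain of the two-sided Wiener filter with signal-to-noise ratio $S$. Its finite-sample version is $I-R$, where
$$R=\{I+\mathcal T(S)\}^{-1}.$$
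It arises because regressing a series on $n$ unrelated stationary series returns, on average, that series smoothed by $I-R$.

### 3.2 The eigenvalues

Let $S^*=\max_BS$ and $\lambda^*=\max_B\lambda$. For $\sigma>S^*$ define the real symmetric $r\times r$ matrix
$$\Omega(\sigma)=\Big\langle\frac{1_B\Sigma}{\sigma-S}\Big\rangle-\Big\langle\frac{1_{B^c}\Sigma}{1+S}\Big\rangle.$$
Let $\sigma_1\ge\dots\ge\sigma_{r^*}$ be the points at which it is singular, each repeated according to the dimension of the null space.

**Proposition 2.** *We have $q\le r^*\le r$ and, for every fixed $j$,*
$$\tilde\mu_j\to_P\begin{cases}\sigma_j/(1+\sigma_j),&j\le r^*,\\ \lambda^*,&j>r^*.\end{cases}$$

*Proof.* See Appendix A.4.

The leading eigenvalues thus level off at a positive floor $\lambda^*$, which does not depend on the factors. Proposition 1 estimates this floor from matrices that the procedure has already computed.

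### 3.3 The components

Let $\sigma_j$ be a simple root. Choose $\beta_j\in\mathbb R^r$ such that
$$\Omega(\sigma_j)\beta_j=0,\qquad \sigma_j(1+\sigma_j)\,\beta_j'\Big\langle\frac{1_B\Sigma}{(\sigma_j-S)^2}\Big\rangle\beta_j=1.\tag{4}$$
Define a band-limited two-sided filter, and its output on the sample, by
$$h_j(\theta)=\sum_kh_{jk}e^{\imath k\theta}=1_B\frac{1+\sigma_j}{\sigma_j-S}\,\Sigma^+\Sigma\beta_j,\qquad v_{jt}=\sum_{s=1}^Th_{j,t-s}'F_s.\tag{5}$$
For a scalar spectral density $g$, let $N[g]$ be the solution of
$$N(\theta)=\gamma\int s(\theta)\,\frac{\langle s\,(g+N)/(1+S)^2\rangle}{\langle s/(1+S)\rangle^2}\,\nu(ds).\tag{6}$$
Lemma 2 shows that there is exactly one continuous solution. Put $N_j=N[(h_j-\beta_j)^*\Sigma(h_j-\beta_j)]$. The next proposition is our main result.

**Proposition 3.** *Let $j\le r^*$ and let $\sigma_j$ be simple. For a suitable choice of sign,*
$$\tilde f_j=RF\beta_j+(I-R)v_j+\zeta_j,\tag{7}$$
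*where $\zeta_j$ is asymptotically Gaussian and independent of the factors in the following sense. For any deterministic vectors $c\in\mathbb R^T$ with $\|c\|_1$ bounded,*
$$\mathrm E(e^{\imath c'\zeta_j}\mid F)-\exp\{-\tfrac12c'R\,\mathcal T(N_j)Rc\}\to_P0.$$
*Around dates with $\min(t,T-t)\to\infty$, the limit is $\beta_j'F_t$ passed through the symmetric filter with gain*
$$\frac{\sigma_j}{\sigma_j-S}\,1_B+\frac1{1+S}\,1_{B^c},\tag{8}$$
*plus an independent Gaussian process with spectral density $N_j/(1+S)^2$.*

*Proof.* See Appendix A.5.

The gain (8) exceeds one on the band, is below one outside it, and jumps at the cut-off. A cross-sectional average with fixed weights would transmit a combination of the factors with constant gain. Representation (7) also holds at the last date of the sample.

## 4 Historical estimates, nowcasts and new observations

Let $\eta_{it}=\varepsilon_{it}$. The idiosyncratic components are then serially uncorrelated, although $H$ allows them to be heteroskedastic and cross-correlated.

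Consider the first series, with loadings that do not change with $T$, and write $\chi_{1t}=\sum_{j\le r}\ell_jf_{jt}$. Let $y_t=\sum_{j\le r_\phi}\ell_jf_{jt}$, which is the whole common component if $r_\phi=r$. The target $\phi_t$ is the output of the ideal filter $1_B$ applied to $y_t$. The intended cross-sectional filter is the projection of $\phi_t$ on $F_t$. This projection and its mean square error are
$$\bar\phi_t=\sum_{j\le r_\phi}\ell_j\mu_jf_{jt},\qquad V=\sum_{j\le r_\phi}\ell_j^2\mu_j(1-\mu_j).$$
We have $V>0$ unless $y_t=0$. In particular, autoregressive factors do not split exactly into low-pass and high-pass factors, as the consistency argument in GLP requires.

The truncated two-sided filter is
$$\phi_t^T=\sum_{s=1}^Tg_{t-s}'F_s,\qquad g(\theta)=\sum_kg_ke^{\imath k\theta}=1_B\Sigma^+\Sigma\sum_{j\le r_\phi}\ell_jp_j.$$
If $r=q$, this is the ideal filter applied to $y_t$ padded with its mean, the principle behind the competitor that GLP label BP. Let $V_+=\lim\mathrm E(\phi_T-\phi_T^T)^2$ be its nowcast error. By asymptotic mean square error we mean the second moment of the limiting distribution of $\tilde\phi_{1t}-\phi_t$.

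**Proposition 4.** *Let $\eta_{it}=\varepsilon_{it}$. Then $\tilde\mu_j\to_P\gamma+(1-\gamma)\mu_j$ for $j\le r$, and $\tilde\mu_j\to_P\gamma$ for fixed $j>r$.*

*Suppose also that the $\mu_j$ are distinct. For any sequence of dates $1\le t\le T$,*
$$\tilde\phi_{1t}=(1-\gamma)\bar\phi_t+\gamma\phi_t^T+\zeta_t,\tag{9}$$
*where $\zeta_t$ is asymptotically normal with mean zero and variance $\gamma(1-\gamma)V$, independently of the factors. If the same weights are applied to $x_{T+1}$, then $\tilde\phi_{1,T+1}-\bar\phi_{T+1}$ has the same property with variance $\gamma V/(1-\gamma)$. The asymptotic mean square errors are as follows.*

| Date | Asymptotic mean square error |
|---|---|
| Interior: $\min(t,T-t)\to\infty$ | $(1-\gamma)V$ |
| Nowcast: $t=T$, if $\Sigma(\theta)$ is real (e.g., $r=1$) | $(1-\gamma^2)V+\gamma^2V_+$ |
| New observation: $t=T+1$ | $V/(1-\gamma)$ |

*Proof.* See Appendix A.6.

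The eigenvalue limit has the familiar form of an unadjusted $R^2$. For $j\le r$, the statistic $(\tilde\mu_j-n/T)/(1-n/T)$ is therefore consistent for $\mu_j$.

As an illustration, take one white noise factor, $\theta_c=\pi/6$ and $\gamma=1/2$. The panel is i.i.d. over time, so every fixed average has $1/6$ of its variance in the band. Yet $\tilde\mu_1\to_P7/12$. By (9), the limiting spectral density of the estimate in the interior is nine times as high inside the band as outside, so the band accounts for $9/14$ of its variance. Here $V_+=V/2$, and the three errors are $V/2$, $7V/8$ and $2V$.

**Remark 1.** The rolling evaluation in GLP re-estimates the weights each month and scores the last date, so it does not suffer from look-ahead. What (9) changes is the interpretation of such a nowcast, which has weight $\gamma$ on a conventional time series filter. When $\Sigma$ is real, this improves on the intended filter exactly when $V_+<V$.

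## 5 Persistent idiosyncratic components

In section 4 all $r$ eigenvalues stay above the floor. Persistence raises the floor, and the lower bound $r^*\ge q$ can be attained.

**Proposition 5.** *Let $r>q$ and $\eta_{it}=\rho\eta_{i,t-1}+\varepsilon_{it}$. There is $\rho_0<1$, depending on $\gamma$, $\theta_c$ and $\Sigma$, with the following property. For every fixed $\rho\in(\rho_0,1)$ we have $r^*=q$ and, for all fixed $j>q$ and $k\in\mathbb Z$,*
$$T^{-1}\sum_t\tilde f_{jt}F_{t-k}\to_P0.$$

*Proof.* See Appendix A.7.

For $q<j\le r$ the population component is a combination of the factors, whereas its estimate is asymptotically uncorrelated with all of them, at every lead and lag. This happens although the factors are strong, the panel is stationary, and the left side of (1) is designed to exclude idiosyncratic variation.

## 6 Conclusions

When the number of series is comparable to the number of dates, estimating the weights of the cross-sectional filter (1) turns it partly into a two-sided filter. Under Assumption 1 we have identified that filter and the noise that accompanies it. The smoothness of a historical estimate is therefore not, by itself, evidence that the panel contains leading information.

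The results concern the unregularized sample covariance metric. They do not cover variants with a diagonal idiosyncratic covariance matrix, or the subsequent regression of quarterly GDP on the components. They are asymptotic, and we have not assessed their finite-sample accuracy.

## Appendix A. Proofs

### A.1 Conventions and standard facts

As in Erdős et al. (2013), $Y\prec a$, or $Y=O_\prec(a)$, means that $\Pr(\|Y\|>T^\epsilon a)=O(T^{-p})$ for all $\epsilon,p>0$. Norms are Euclidean or operator norms unless indicated, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Bounds are uniform in the indices and deterministic vectors involved, so they survive maxima over polynomially many indices. They pass to moments and conditional expectations when all moments grow at most polynomially in $T$. This is true of every variable whose expectation we take. Identities that require an inverse hold outside an event of probability $O(T^{-p})$ for all $p$.

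Let $\eta_i=(\eta_{i1},\dots,\eta_{iT})'$, $\mathcal T_i=\mathcal T(s_i)$ and $\Xi=[\eta_1,\dots,\eta_n]$, so that $X=F\Lambda'+\Xi H'$. Let $J_k$ be the $T\times T$ lag matrix, with entries $1\{s=t-k\}$. We use four standard facts.

**(F1)** If $A$ and $a$ are independent of $\eta_i$, then $\eta_i'A\eta_i-\mathrm{tr}(A\mathcal T_i)\prec\|A\|_{\mathrm F}$ and $a'\eta_i\prec\|a\|$. The same bounds hold for centred quadratic forms and linear forms in $F$. This is the moment inequality of Bai and Silverstein (2010, Lemma B.26), applied to the innovations.

**(F2)** Let $Y$ be a function of $\Xi$. If for each $i$ it is within $O_\prec(a)$ of a variable that does not depend on $\eta_i$, then $Y-\mathrm EY\prec a\sqrt T$. This is Burkholder's inequality.

**(F3)** $\Xi\prec\sqrt T$. This follows from the matrix Chernoff inequality (Tropp, 2012) for $\sum_i\eta_i\eta_i'$, whose mean has norm $O(T)$, after truncation at $\|\eta_i\|^2\le CT$.

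**(F4)** Call a matrix *negligible* if the sum of the absolute values of its entries is $O(1)$. For symbols whose Fourier coefficients decay geometrically, uniformly in $T$, the matrix $\mathcal T(g_1)\mathcal T(g_2)-\mathcal T(g_1g_2)$ is negligible. If also $g\ge1$, the entries of $\mathcal T(g)^{-1}$ decay geometrically off the diagonal (Jaffard, 1990), as do the coefficients of $1/g$. Hence $\mathcal T(g)^{-1}-\mathcal T(1/g)$ is negligible too.

### A.2 Three lemmas on projections

Let $Q$ project on the orthogonal complement of the columns of $\Xi$, and let $Q_i$ do the same with $\eta_i$ omitted. Put
$$\tau_i=\mathrm E\,\mathrm{tr}(Q\mathcal T_i),\qquad t_i=\mathrm{tr}(Q_i\mathcal T_i),\qquad \Delta_i=\eta_i'Q_i\eta_i.$$
Since $\mathrm{rank}\,Q\ge T-n$, both $\tau_i$ and $t_i$ lie between two positive multiples of $T$. Omitting a column changes $\mathrm{tr}(Q\mathcal T_i)$ by $O(1)$. By (F1) and (F2), the three quantities therefore differ by $O_\prec(\sqrt T)$. Partitioned regression gives
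$$Q=Q_i-\frac{Q_i\eta_i\eta_i'Q_i}{\Delta_i},\qquad (\Xi^+b)_i=\frac{\eta_i'Q_ib}{\Delta_i},\qquad I-Q=\sum_i\frac{\eta_i\eta_i'Q_i}{\Delta_i}.\tag{A1}$$
Define $S_T=\sum_is_i/\tau_i$ and $R_T=\{I+\mathcal T(S_T)\}^{-1}$.

**Lemma 1.** *For deterministic unit vectors, $a'(Q-R_T)b\prec T^{-1/2}$. Equation (3) has a unique nonnegative continuous solution $S$, and $S_T\to S$ uniformly.*

*Proof.* By (A1), $a'(Q-Q_i)b\prec T^{-1}$. Hence $a'(Q-\mathrm EQ)b\prec T^{-1/2}$ by (F2). Also
$$a'(I-Q)b=\sum_i(a'\eta_i)(\eta_i'Q_ib)/\tau_i+O_\prec(T^{-1/2}).$$
Taking expectations, and replacing $\mathrm EQ_i$ by $\mathrm EQ$, gives $I-\mathrm EQ=\mathcal T(S_T)\mathrm EQ+O_\prec(T^{-1/2})$ in operator norm. Thus $\mathrm EQ-R_T\prec T^{-1/2}$, which proves the first claim.

By (F4), $\tau_i/T=\langle s_i/(1+S_T)\rangle+o(1)$ uniformly in $i$. The functions $s_i$ and $S_T$ have uniformly geometrically decaying coefficients, so they lie in a compact subset of $C[-\pi,\pi]$. Every limit point of $S_T$ therefore solves (3), and has the same decay.

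Every solution is positive. If $S_1,S_2$ are solutions and $\kappa=\max S_1/S_2>1$, then $1+S_1<\kappa(1+S_2)$. Equation (3) then gives $S_1<\kappa S_2$ everywhere, a contradiction. ∎

**Lemma 2.** *For every scalar spectral density $g$, equation (6) has a unique continuous solution. Let $v\in\mathbb R^T$ be deterministic, with $\|v\|_\infty\le T^{o(1)}$ and $v'J_kv/T\to\langle ge^{\imath k\theta}\rangle$ for each $k$. If $\|c\|_1$ is bounded, then $Z=c'(Q-R_T)v$ has bounded second moment, and*
$$\mathrm Ee^{\imath Z}-\exp\{-\tfrac12c'R\,\mathcal T(N[g])Rc\}\to0.$$

*Proof.* Write (6) as $N=\mathcal N(g+N)$. The linear operator $\mathcal N$ preserves positivity, and $\mathcal N(1+S)=S$. It is thus a contraction for the norm $\sup|\cdot|/(1+S)$, with constant $\max\lambda<1$. This proves the first claim.

For the second we derive a differential equation for the characteristic function, as in the Stein–Tikhomirov method (Tikhomirov, 1980). Let $a=R_Tc$, $e=Qv$ and $e_i=Q_iv$. Then $\|a\|_1=O(1)$ by (F4), $\|e\|_\infty\prec1$ by Lemma 1, and $\|e-e_i\|_\infty\prec T^{-1/2}$ by (A1). Moreover,
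$$Z=a'\mathcal T(S_T)e-a'(I-Q)v=\sum_i\Big\{\frac{a'\mathcal T_ie}{\tau_i}-\frac{(a'\eta_i)(\eta_i'e_i)}{\Delta_i}\Big\}.$$
Expanding $1/\Delta_i$ around $1/t_i$ gives $Z=\sum_iY_i+O_\prec(T^{-1/2})$, where
$$Y_i=\frac{a'\mathcal T_ie_i-(a'\eta_i)(\eta_i'e_i)}{t_i}+\frac{(a'\eta_i)(\eta_i'e_i)(\Delta_i-t_i)}{t_i^2}.$$

Let $\mathrm E_i$ integrate over $\eta_i$. Two symmetric quadratic forms in the innovations have covariance $2\,\mathrm{tr}(A_1A_2)+\kappa_4\sum_k(A_1)_{kk}(A_2)_{kk}$, where $\kappa_4$ is the fourth cumulant. For $(a'\eta_i)(\eta_i'e_i)$ and $\Delta_i$ this is $O(\|a\|\|e_i\|)$. Hence
$$\mathrm E_iY_i=O(T^{-3/2}).$$

Let $Z_i=c'(Q_i-R_T)v$. Up to errors $O_\prec(T^{-1})$,
$$Y_i=-(a'\eta_i)(\eta_i'e_i)/t_i,\qquad Z-Z_i=-(c'Q_i\eta_i)(\eta_i'e_i)/t_i,$$
and both are $O_\prec(T^{-1/2})$. The expectation $\mathrm E_i\{(a'\eta_i)(c'Q_i\eta_i)(\eta_i'e_i)^2\}$ equals
$$(a'\mathcal T_iQ_ic)(e_i'\mathcal T_ie_i)+2(a'\mathcal T_ie_i)(c'Q_i\mathcal T_ie_i)+O(\|e_i\|_\infty^2),$$
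where the last term comes from $\kappa_4$. The middle term is $O_\prec(\sqrt T)$. By Lemma 1, $a'\mathcal T_iQ_ic=a'\mathcal T_ia+O_\prec(T^{-1/2})$. By (A1), omitting any column changes $e'\mathcal T_ie$ by $O_\prec(1)$, so (F2) gives $e_i'\mathcal T_ie_i=\mathrm E(e'\mathcal T_ie)+O_\prec(\sqrt T)$. Therefore
$$\mathrm E_i\{Y_i(Z-Z_i)\}=\tau_i^{-2}(a'\mathcal T_ia)\,\mathrm E(e'\mathcal T_ie)+O_\prec(T^{-3/2}).$$

Let $\varphi(z)$ be $1$, $z$ or $e^{\imath uz}$ with $u$ bounded. Expand $\varphi(Z)$ to first order around $Z_i$ in $\mathrm E\{Y_i\varphi(Z)\}$ and sum over $i$. Since $Z\prec1$ by Lemma 1,
$$\mathrm E\{Z\varphi(Z)\}=a'\mathcal T(N_T)a\;\mathrm E\varphi'(Z)+O_\prec(T^{-1/2}),\qquad N_T=\sum_i\frac{\mathrm E(e'\mathcal T_ie)}{\tau_i^2}\,s_i.\tag{A2}$$
The coefficients of the $s_i$ in $N_T$ are $O(1/T)$, so (F4) applies to $N_T$. For $\varphi=e^{\imath uz}$, integrating (A2) in $u$ gives $\mathrm Ee^{\imath Z}=\exp\{-a'\mathcal T(N_T)a/2\}+o(1)$.

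It remains to identify the limit of $N_T$. The choices $\varphi=1$ and $\varphi=z$, with polarization, show that $e-R_Tv$ has mean zero and second moment matrix $R_T\mathcal T(N_T)R_T$, up to $O_\prec(T^{-1/2})$ in each entry. By (F4), uniformly in $i$,
$$T^{-1}\mathrm E(e'\mathcal T_ie)=\langle s_i(g+N_T)/(1+S)^2\rangle+o(1).$$
Hence $N_T=\mathcal N(g+N_T)+o(1)$ uniformly, and the contraction property gives $N_T\to N[g]$. ∎

Now let $P$ project on the columns of $X$, and $\bar P$ on those of $[F,\Xi]$. Put
$$\hat F=X\Lambda/n=F+D,\qquad D=\Xi H'\Lambda/n,\qquad \Pi=I-R_T+R_TF(F'R_TF)^{-1}F'R_T.$$
By (F3), $D\prec1$.

**Lemma 3.** *Let $a,b$ be unit vectors that depend only on $F$. Then $(\bar P-P)b$, $a'(P-\Pi)b$ and $D'J_kPb$ are all $O_\prec(T^{-1/2})$, and $a'(\bar P-P)b\prec T^{-1}$.*

*Proof.* Condition on $F$. By Lemma 1, $F'QF/T$ is bounded away from singularity. Thus $[F,\Xi]$ has full column rank, and so does $X$. Since
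$$\bar P=I-Q+QF(F'QF)^{-1}F'Q,$$
Lemma 1 also gives $a'(\bar P-\Pi)b\prec T^{-1/2}$.

Changing the sign of $\eta_i$ preserves the law of $\Xi$ and the projections $Q$, $Q_j$ and $\bar P$. Suppose that each variable $Y_i$ is odd in $\eta_i$ and even in the other columns. Khintchine's inequality then gives $\sum_il_iY_i\prec\|l\|\max_i|Y_i|$ for deterministic $l$. Applied to $(\Xi^+b)_i\prec T^{-1}$, this yields
$$\Lambda'H'^{-1}\Xi^+b\prec T^{-1/2}.$$

Write $\bar Pb=F\beta+\Xi\omega$, with $\beta=(F'QF)^{-1}F'Qb\prec T^{-1/2}$ and $\omega=\Xi^+(b-F\beta)$. Apply the last display to $b$ and to the normalized columns of $F$. It shows that $\beta^\circ=\beta-\Lambda'H'^{-1}\omega\prec T^{-1/2}$. The vector
$$XH'^{-1}\omega+\hat F\beta^\circ=\bar Pb+D\beta^\circ$$
lies in the column space of $X$. Hence $\|(\bar P-P)b\|\le\|D\beta^\circ\|\prec T^{-1/2}$. As $\bar P-P$ is an orthogonal projection, $a'(\bar P-P)b\prec T^{-1}$ follows, and with it the bound for $P-\Pi$.

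Finally, (A1) gives $\eta_i'J_kQb\prec1$. Since $\bar Pb=b-Qb+QF\beta$, we also have $\eta_i'J_k\bar Pb\prec1$. The sign argument yields $D'J_k\bar Pb\prec T^{-1/2}$. Replacing $\bar P$ by $P$ adds an error of the same order. ∎

### A.3 Proof of Proposition 1

Existence and uniqueness are in Lemma 1. Dividing (3) by $1+S$ and integrating gives $\langle\lambda\rangle=\gamma$.

Let $W_\theta=\sum_kw_ke^{-\imath k\theta}J_k$, the Toeplitz matrix of a shifted Fejér kernel. Then
$$\tilde\Sigma(\theta)=X'W_\theta X/T,\qquad 0\le W_\theta\le(M+1)I,\qquad \langle W\rangle=I.\tag{A3}$$
The statistic in the proposition is $T^{-1}\mathrm{tr}(PW_\theta)$. Both $P$ and $I-Q$ differ from $\bar P$ by projections of rank $r$, so replacing $P$ by $I-Q$ costs $O(M/T)$. Replacing $Q$ by $R_T$ entry by entry costs $O_\prec(M/\sqrt T)$. By (F4) and Lemma 1, what remains is uniformly within $o(1)$ of the Fejér mean of $\lambda$, which converges uniformly to $\lambda$. ∎

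### A.4 Proof of Proposition 2

Put $\delta=\sqrt{M/T}$. In this proof $\tilde\Sigma^+$ stands for $(\tilde\Sigma^\chi)^+$.

*Step 1: the dynamic principal components.* Define the $T\times T$ matrix
$$K=T^{-1}\langle1_BWX\tilde\Sigma^+X'W\rangle.$$
Since $\tilde\Sigma^\chi=\tilde\Sigma\tilde\Sigma^+\tilde\Sigma$, we have $X'KX/T=\langle1_B\tilde\Sigma^\chi\rangle$. Hence $(\tilde\mu_j,\tilde f_j/\sqrt T)$ are the leading eigenpairs of $PKP$.

Let $\Sigma_T=\mathrm E(F'WF)/T$, which tends uniformly to $\Sigma$. Let $\Psi_T$ be the Moore–Penrose inverse of its leading rank $q$ part, so that $\Psi_T\to\Sigma^+$ uniformly. By (F1) on a polynomially fine grid of frequencies, $F'WF/T=\Sigma_T+O_\prec(\delta)$ uniformly in $\theta$. By (F3), $W^{1/2}\Xi H'/\sqrt{nT}\prec\delta$. Therefore
$$\tilde\Sigma/n=\Lambda\Sigma_T\Lambda'/n+O_\prec(\delta).$$
The $q$ leading eigenvalues are uniformly separated from the others and from zero. Spectral perturbation theory gives, with $\hat\Psi=\Lambda'\tilde\Sigma^+\Lambda$,
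$$\hat\Psi^{1/2}=\Psi_T^{1/2}+O_\prec(\delta),\qquad (I-\Lambda\Lambda'/n)(\tilde\Sigma^+)^{1/2}\prec\delta/\sqrt n.$$
Taking square roots preserves the rate because $\hat\Psi$ and $\Psi_T$ both have rank $q$, with nonzero eigenvalues bounded below.

Now $X-\hat F\Lambda'=\Xi H'(I-\Lambda\Lambda'/n)$. The matrix $T^{-1/2}W^{1/2}X(\tilde\Sigma^+)^{1/2}$ has norm one, and it changes by $O_\prec(\delta^2)$ when $X$ is replaced by $\hat F\Lambda'$. Since $W\ge0$ and $\langle W\rangle=I$,
$$K=\hat K+O_\prec(\delta^2),\qquad \hat K=T^{-1}\langle1_BW\hat F\hat\Psi\hat F'W\rangle.\tag{A4}$$

*Step 2: leads and lags.* Identify $h=(h_k)\in\ell^2(\mathbb Z;\mathbb R^r)$ with $h(\theta)=\sum_kh_ke^{\imath k\theta}$, and let matrix functions of $\theta$ act by multiplication. Let $\mathsf w$ multiply $h_k$ by $w_k$. Define
$$Uh=T^{-1/2}\sum_{|k|\le M}J_kFh_k,$$
and define $\hat U$ in the same way from $\hat F$. The Frobenius norm bound gives $\hat U-U\prec\delta$. The entries of $U'U$ with lags up to $M$ are within $O_\prec(T^{-1/2})$ of those of multiplication by $\Sigma$, so $U\prec1$. Put
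$$\hat{\mathcal G}=\mathsf w1_B\hat\Psi^{1/2},\qquad \hat{\mathcal A}=\hat U'P\hat U,\qquad \hat{\mathcal O}=\hat{\mathcal G}^*\hat{\mathcal A}\hat{\mathcal G}.$$
Expanding $W$ shows that $\hat K=\hat U\hat{\mathcal G}\hat{\mathcal G}^*\hat U'$. Thus $P\hat KP$ and $\hat{\mathcal O}$ have the same nonzero eigenvalues.

The deterministic counterparts are $\mathcal G_T=\mathsf w1_B\Psi_T^{1/2}$ and $\mathcal O_T=\mathcal G_T^*\mathcal A_T\mathcal G_T$, where
$$\mathcal A_T=\mathrm E\{U'(I-R_T)U\}+\mathrm E(U'R_TF)\{\mathrm E(F'R_TF)\}^{-1}\mathrm E(F'R_TU).$$
For a deterministic unit vector $h$, each coordinate of $(U'PU-\mathcal A_T)h$ is $O_\prec(T^{-1/2})$. Indeed, Lemma 3 replaces $P$ by $\Pi$. The normalized quadratic forms in $F$ that then occur have matrices of Frobenius norm $O(T^{-1/2})$, because $\|\sum_kl_kJ_k\|_{\mathrm F}\le\sqrt T\|l\|$. So (F1) applies to them. As there are $O(M)$ nonzero coordinates,
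$$(\hat{\mathcal A}-\mathcal A_T)h\prec\delta,\qquad(\hat{\mathcal O}-\mathcal O_T)h\prec\delta,\qquad \hat{\mathcal O}-\mathcal O_T\prec M/\sqrt T.\tag{A5}$$
By (A4) and (A5), it suffices to find the limits of the eigenvalues of $\mathcal O_T$.

*Step 3: the limit operator.* Define
$$\beta(h)=\langle(1-\lambda)\Sigma\rangle^{-1}\langle(1-\lambda)\Sigma h\rangle,\qquad \mathcal Ah=\lambda\Sigma h+(1-\lambda)\Sigma\beta(h).$$
Let $\mathcal G=1_B(\Sigma^+)^{1/2}$ and $\mathcal O=\mathcal G\mathcal A\mathcal G$. Then $\mathcal O=1_B\lambda\Sigma^+\Sigma+\mathcal O^1$, where $\mathcal O^1$ has finite rank. The top of the essential spectrum of $\mathcal O$ is therefore $\lambda^*$. Its min–max values $m_1\ge m_2\ge\cdots$ are its eigenvalues above $\lambda^*$, followed by $\lambda^*$ repeated.

By (F4), the entries of $\mathcal A_T$ with lags up to $M$ are within $O(M/T)$ of those of $\mathcal A$ computed with $S_T$ in place of $S$. Since $M^2/T\to0$ and $S_T\to S$, the operator $\mathcal A_T$ is within $o(1)$ in norm of the compression of $\mathcal A$ to those lags. Both $\mathcal G_T$ and $\mathcal G_T^*$ tend strongly to $\mathcal G$. Hence $\mathcal O_T\to\mathcal O$ strongly and, in norm,
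$$\mathcal O_T=\mathcal O_T^0+\mathcal O^1+o(1),\qquad \mathcal O_T^0=\mathcal G_T^*\lambda\Sigma\,\mathcal G_T.$$

The commutator of $\mathsf w$ with any continuous periodic symbol tends to zero in norm. For trigonometric polynomials this follows from $|w_k-w_{k+1}|\le1/M$, and the general case follows by approximation. Applied to $(\lambda\Sigma)^{1/2}$, it gives
$$\limsup\|\mathcal O_T^0\|=\limsup\|\mathsf w(\lambda\Sigma)^{1/2}1_B\Psi_T^{1/2}\|^2\le\lambda^*.$$

By strong convergence and the min–max principle, the $j$th eigenvalue of $\mathcal O_T$ has lower limit at least $m_j$. Conversely, suppose that along a subsequence the first $j$ eigenvalues converge to limits above $\lambda^*$. Each corresponding unit eigenvector, with eigenvalue $m_T$, satisfies
$$\alpha_T=(m_T-\mathcal O_T^0)^{-1}\mathcal O^1\alpha_T+o(1).$$
The resolvents converge strongly and $\mathcal O^1$ has finite rank. Along a further subsequence the $j$ eigenvectors therefore converge in norm to orthonormal eigenvectors of $\mathcal O$, and the $j$th limit is at most $m_j$. We conclude that $\tilde\mu_j\to_Pm_j$. The argument also shows that the eigenvector of $\mathcal O_T$ converges, up to sign, when $m_j>\lambda^*$ is simple.

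*Step 4: the eigenvalues of $\mathcal O$.* For $m>0$, the map $\alpha\mapsto h=\mathcal G\alpha/\sqrt m$ is a bijection between the solutions of $\mathcal O\alpha=m\alpha$ and those of $\mathcal G^2\mathcal Ah=mh$. Under it, $\|\alpha\|^2=m\langle h^*\Sigma h\rangle$. The second equation reads
$$1_B\Sigma^+\Sigma\{\lambda h+(1-\lambda)\beta\}=mh,\qquad \beta=\beta(h).\tag{A6}$$
For $m=\sigma/(1+\sigma)>\lambda^*$, the first part says that $h$ has the form (5). Since
$$\frac{1+\sigma}{(1+S)(\sigma-S)}=\frac1{1+S}+\frac1{\sigma-S},$$
the second part is then $\Omega(\sigma)\beta=0$. The condition $\|\alpha\|=1$ is the normalization in (4).

The matrix $\Omega(\sigma)$ is strictly decreasing in $\sigma$ and negative definite for large $\sigma$. Thus $r^*$ is the number of its positive eigenvalues for $\sigma$ close to $S^*$, which is at most $r$. Let $S$ attain $S^*$ at $\theta^*\in B$. For $\theta$ near $\theta^*$, the form $\Sigma(\theta)$ is uniformly positive on the $q$-dimensional range of $\Sigma(\theta^*)$. As $S$ is Lipschitz, $1_B/(S^*-S)$ is not integrable near $\theta^*$. Hence $\Omega(\sigma)$ is positive on that range for $\sigma$ close to $S^*$, and $r^*\ge q$. ∎

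### A.5 Proof of Proposition 3

Let $(m_T,\alpha_T)$ and $(\hat m,\hat\alpha)$ be the $j$th eigenpairs of $\mathcal O_T$ and $\hat{\mathcal O}$. The eigenvalue stays separated from the others. By (A5) the two pairs therefore differ by $O_\prec(\delta)$, for a suitable sign. It follows that
$$\hat h=\hat{\mathcal G}\hat\alpha/\sqrt{\hat m}=h^{(T)}+O_\prec(\delta),\qquad h^{(T)}=\mathcal G_T\alpha_T/\sqrt{m_T}.$$
The sequence $h^{(T)}$ is deterministic and tends to $h_j$ in $\ell^2$. The corresponding unit eigenvector of $P\hat KP$ is $P\hat U\hat h$. By (A4),
$$\tilde f_j=\sqrt T\,P\hat U\hat h+O_\prec(M/\sqrt T).$$

Let $v=\sqrt T\,Uh^{(T)}$, which depends only on $F$. By (F1), $\|v\|_\infty\prec1$. By Lemma 3 and (F4), $c'PJ_kF\prec1$ and $c'PJ_kD\prec T^{-1/2}$. Applying the Cauchy–Schwarz inequality over the $2M+1$ lags, we obtain
$$\tilde f_j-Pv\prec\sqrt M,\qquad c'(\tilde f_j-Pv)\prec M/\sqrt T.\tag{A7}$$
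Lemma 3 also gives $c'(\bar P-P)v\prec T^{-1/2}$. Hence
$$c'\tilde f_j=c'v-c'Q(v-F\hat\beta)+o_P(1),\qquad \hat\beta=(F'QF)^{-1}F'Qv.$$

Consider the stationary ergodic process $v_t^\infty=\sum_kh_{jk}'F_{t-k}$. Since $T^{-1}\sum_t\mathrm E(v_t-v_t^\infty)^2\to0$, the sample auto- and cross-covariances of $(v,F)$ converge in probability to those of $(v^\infty,F)$. Lemma 1 and (F4) then give $\hat\beta\to_P\beta(h_j)=\beta_j$.

We apply Lemma 2 conditionally on $F$, passing to subsequences along which its hypotheses hold almost surely. Applied to the columns of $F$, it gives $c'QF=O_P(1)$, so $\hat\beta$ may be replaced by $\beta_j$. Thus
$$c'\tilde f_j=c'\{R_TF\beta_j+(I-R_T)v\}-c'(Q-R_T)(v-F\beta_j)+o_P(1).$$
The limiting spectral density of $v-F\beta_j$ is $(h_j-\beta_j)^*\Sigma(h_j-\beta_j)$. Lemma 2 therefore gives the stated Gaussian law for the second term.

In the first term we may replace $v$ by $v_j$, because $\sup_t\mathrm E(v_t-v_{jt})^2\le C\|h^{(T)}-h_j\|^2$. We may then replace $R_T$ by $R$. Indeed, $\|R_T-R\|\to0$, and the covariance matrix of $v_j-F\beta_j$ has bounded norm since $h_j(\theta)$ is bounded. This proves (7).

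In the interior, (F4) reduces $R$ to the filter with gain $1/(1+S)$, and $v_{jt}-v_t^\infty\to0$ in mean square. The projection $\Sigma^+\Sigma$ may be dropped from the filter defining $v^\infty$, as the difference has zero variance. The gain applied to $\beta_j'F_t$ is then $1/(1+S)+1_B\lambda(1+\sigma_j)/(\sigma_j-S)$, which is (8). ∎

### A.6 Proof of Proposition 4

Here $S=\gamma/(1-\gamma)$ and $R=(1-\gamma)I$. The solution of (6) is the constant equal to $\gamma/(1-\gamma)$ times the variance of the input. In the basis $p_j$, the matrix $\Omega(\sigma)$ is diagonal, with entries $\mu_j/(\sigma-S)-(1-\mu_j)/(1+S)$. Hence $r^*=r$ and $m_j=\gamma+(1-\gamma)\mu_j$. Moreover,
$$h_j=\kappa_j1_B\Sigma^+\Sigma p_j,\qquad \beta_j=\kappa_j\mu_jp_j,\qquad \kappa_j=(\mu_jm_j)^{-1/2}.$$

*Dates in the sample.* Let $v^{(j)}$ be the vector $v$ of Appendix A.5, and let $X_1$ be the first column of $X$. Since $PX_1=X_1$, (A7) gives
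$$X_1'\tilde f_j/T=X_1'v^{(j)}/T+o_P(1)\to_P\kappa_j\mu_j\ell_j.$$
The coefficient $\tilde\mu_jX_1'\tilde f_j/T$ of $\tilde f_{jt}$ in (2) therefore tends to $\ell_j/\kappa_j$. Now put $v=\sum_{j\le r_\phi}\ell_jv^{(j)}/\kappa_j$. Since $\tilde f_{jt}=O_P(1)$,
$$\tilde\phi_{1t}=(\bar Pv)_t+o_P(1),\qquad \sum_{t\le T}\{\tilde\phi_{1t}-(\bar Pv)_t\}^2=o_P(T).\tag{A8}$$
The argument following (A7) applies to this $v$, with limiting filter $g$ and $\beta=\beta(g)=\sum_{j\le r_\phi}\ell_j\mu_jp_j$. We have $v_t^\infty=\phi_t$ and $\beta'F_t=\bar\phi_t$. This gives (9), with noise variance $(1-\gamma)^2\gamma V/(1-\gamma)$.

*The new observation.* Write $\tilde\phi_{1t}=z'x_t$, so that $Xz=F\Lambda'z+\Xi H'z$. The smallest singular value of $\Xi/\sqrt T$ tends to $1-\sqrt\gamma$ (Bai and Yin, 1993). Together with the lower bound on $F'QF/T$, this bounds the smallest singular value of $[F,\Xi]/\sqrt T$ away from zero, with probability tending to one. Comparing coefficients in (A8), we obtain in Euclidean norm
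$$\Lambda'z=\beta+o_P(1),\qquad H'z=\Xi^+d+o_P(1),\qquad d=v-F\beta.$$

Condition on $F$, and note that $\|d\|^2/T\to_PV$. Let $Q_{ij}$ omit two columns. By (A1), $\eta_i'Q_id=\eta_i'Q_{ij}d+O_\prec(1)$. By Lemma 1, $\|Q_{ij}d\|^2=(1-\gamma+o(1))\|d\|^2+O_\prec(\sqrt T)$. Hence, uniformly in $i\ne j$,
$$T^{-1}\mathrm E(\eta_i'Q_id)^2\to(1-\gamma)V,\qquad T^{-2}\mathrm E\{(\eta_i'Q_id)^2(\eta_j'Q_jd)^2\}\to(1-\gamma)^2V^2.$$
The fourth moments of $\eta_i'Q_id/\sqrt T$ are bounded, and $\Delta_i/T\to_P1-\gamma$ uniformly. By (A1) and Chebyshev's inequality, $\|\Xi^+d\|^2\to_P\gamma V/(1-\gamma)$. Also $\|\Xi^+d\|_\infty\prec T^{-1/2}$.

The variables $\varepsilon_{i,T+1}$ are independent of $z$ and of the factors. Lindeberg's theorem, applied conditionally to $\sum_i(H'z)_i\varepsilon_{i,T+1}$, proves the claim for $T+1$.

*The mean square errors.* In the interior, $\phi_t^T-\phi_t\to0$ in mean square. The error is then $(1-\gamma)^2V+\gamma(1-\gamma)V=(1-\gamma)V$. At $T+1$ it is $V+\gamma V/(1-\gamma)=V/(1-\gamma)$.

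For the nowcast, write $\phi_t=\phi_t^{\rm past}+g_0'F_t+\phi_t^{\rm fut}$, separating lags from leads. Then $\phi_T-\phi_T^T-\phi_T^{\rm fut}\to0$ in mean square. By (9) the error is
$$(1-\gamma)V+2\gamma(1-\gamma)\,\mathrm E\{(\phi_t-\bar\phi_t)\phi_t^{\rm fut}\}+\gamma^2V_+.$$
If $\Sigma$ is real, the autocovariances of $F_t$ and the coefficients $g_k$ are even in $k$. Then $\phi_t-\bar\phi_t$ has the same covariance with $\phi_t^{\rm past}$ as with $\phi_t^{\rm fut}$. It is uncorrelated with $F_t$ and has covariance $V$ with $\phi_t$. The expectation in the display is therefore $V/2$, which gives the formula in the table. ∎

### A.7 Proof of Proposition 5

Let $a=(1-\rho)^2/(2\rho)$. By (3), $S=\kappa/(a+1-\cos\theta)$ for a constant $\kappa>0$. The identity $\langle\lambda\rangle=\gamma$ reads $\kappa^2=\gamma^2(\kappa+a)(\kappa+a+2)$, so $\kappa\to2\gamma^2/(1-\gamma^2)$ as $\rho\to1$. Also
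$$\frac1{S^*-S}=\frac{a\,(a+1-\cos\theta)}{\kappa\,(1-\cos\theta)}.$$

The real null space of $\Sigma(0)$ has dimension $r-q$. On it, $\beta'\Sigma(\theta)\beta\le C(1-\cos\theta)\|\beta\|^2$. For $\rho$ close to one and every nonzero $\beta$ in that space, we therefore have
$$\Big\langle\frac{1_B\,\beta'\Sigma\beta}{S^*-S}\Big\rangle<\Big\langle\frac{1_{B^c}\,\beta'\Sigma\beta}{1+S}\Big\rangle.\tag{A9}$$
Indeed, the left side is $O(a)\|\beta\|^2$, while the right side stays above a positive multiple of $\|\beta\|^2$. Thus $\Omega(\sigma)$ has at least $r-q$ negative eigenvalues for every $\sigma>S^*$, and $r^*=q$.

Next, $\lambda^*$ is not an eigenvalue of $\mathcal O$. Otherwise (A6) would have a solution $h$ of the form (5), with $\sigma=S^*$ and $\beta\ne0$. Square integrability of $h$ forces $\Sigma(0)\beta=0$. The condition $\beta=\beta(h)$ then gives equality in (A9), a contradiction. The range of the self-adjoint operator $\mathcal O-\lambda^*$ is therefore dense.

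Fix $j>q$ and let $\hat\alpha=\hat{\mathcal G}^*\hat U'\tilde f_j/\sqrt T$. By (A4), $\|\hat\alpha\|^2=\tilde\mu_j+o_P(1)$ and
$$\tilde\mu_j\tilde f_j/\sqrt T=P\hat U\hat{\mathcal G}\hat\alpha+O_\prec(\delta^2).$$
Since $\tilde\mu_j\to_P\lambda^*$, it follows that $\|(\hat{\mathcal O}-\lambda^*)\hat\alpha\|\to_P0$. For each fixed $\alpha$ we have $\hat{\mathcal O}\alpha\to_P\mathcal O\alpha$, so the inner product of $\hat\alpha$ with $(\mathcal O-\lambda^*)\alpha$ tends to zero in probability. By density, so does its inner product with any fixed vector.

For a fixed coordinate vector $\mathsf e$,
$$\tilde\mu_j\,\mathsf e'\hat U'\tilde f_j/\sqrt T=(\hat{\mathcal G}^*\hat{\mathcal A}\mathsf e)'\hat\alpha+o_P(1)\to_P0,$$
because $\hat{\mathcal G}^*\hat{\mathcal A}\mathsf e\to_P\mathcal G\mathcal A\mathsf e$ in norm. Finally, $\lambda^*>0$ and $\hat U-U\prec\delta$, and the coordinates of $U'\tilde f_j/\sqrt T$ are the sample covariances in the proposition. ∎
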